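\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Smoothed Sign Descent Beyond Two-Dimensional Blocks:\\ Global Convergence and Sharp KKT Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{wang2024mirror} use a mirror map to show that smoothed sign descent on a quadratically parameterized regression problem ends at an approximate KKT point of an $\ell_{3/2}$-type function. However, their theorem needs data that split into blocks of one example and two features, and its bound on the KKT error is not tight. We prove convergence for every data matrix, stability constant $\eps>0$ and initialization scale. For blocks of any size, we determine the KKT error up to $O(\eps)$: it is an explicit constant minus an explicit multiple of $\eps\ln(1/\eps)$. For blocks of size two, we also improve the earlier bound on its entire range. Finally, we treat dense data. If the transposed data matrix is close to a multiple of an isometry from $\ell_2$ to $\ell_1$, as for wide Gaussian matrices, then for small $\eps$ the limit nearly minimizes the $\ell_\infty$ norm among interpolating solutions.
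\end{abstract}

\section{Introduction}
Mirror descent (MD) takes gradient steps in coordinates supplied by a convex potential \citep{beck2003mirror}. On an underdetermined regression problem, it selects the interpolating solution closest to the starting point in Bregman divergence \citep{gunasekar2018characterizing}. Rewriting another algorithm as MD therefore identifies the solution that the algorithm selects. \citet{woodworth2020kernel} do this for gradient descent (GD) on diagonal linear networks.

\citet{wang2024mirror} bring this approach to smoothed sign descent, which is ADAM without its moving averages. They construct a time-varying mirror map related to the $\ell_{3/2}$ norm and bound the error with which the limit satisfies the associated KKT conditions. On an interval of values of the stability constant $\eps$, their bound decreases linearly in $\eps$.

This result has two limitations. First, every example must involve exactly two features, shared with no other example. The residuals then never change sign and all weights are monotone. Both properties can fail once examples share features, and it is then unclear whether the weights even stay bounded. Second, a decreasing upper bound does not imply that the error decreases. We show that, for unequal feature magnitudes, the bound always lies above the true error of the limit $\eps\to0$.

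In this work, we address both limitations for the same continuous-time dynamics. We make the following contributions.
\begin{itemize}
\item For arbitrary data and all positive $\eps$ and initialization scales $\alpha$, we prove convergence to a global minimizer, along a path whose length is bounded independently of $\eps$ and $\alpha$. We also bound the KKT error for the GD potential by a quantity that does not involve the data matrix (Theorem~\ref{thm:general}).
\item For blocks of any size, we give a two-sided estimate of the KKT error of \citet{wang2024mirror} and its expansion up to $O(\eps)$. The true reduction due to $\eps$ has order $\eps\ln(1/\eps)$ (Theorem~\ref{thm:block}).
\item For a block of size two, we strictly improve their bound wherever it applies, and we show that some value of $\eps$ makes the error exactly zero (Corollary~\ref{cor:two}).
\item Without any block structure, we bound the $\ell_\infty$ suboptimality of the limit in terms of $\eps$ and a distortion parameter of the data (Theorem~\ref{thm:dense}). For wide Gaussian data and small $\eps$, the limit is asymptotically $\ell_\infty$-optimal, while its normalized $\ell_{3/2}$-type KKT error tends to $\sqrt{1-2/\pi}$ (Corollary~\ref{cor:gauss}).
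\end{itemize}
Section 2 discusses earlier work. Section 3 states the results and the ideas behind them, and Section 4 concludes. Complete proofs are in the appendices.

\section{Related Work}
The MD description of GD on diagonal networks \citep{woodworth2020kernel} is extended to stochastic gradients by \citet{pesme2021implicit}, who track a changing effective initialization. We borrow that idea for Theorem~\ref{thm:general}(ii). \citet{jacobs2026never} describe reparameterized steepest descent as a steepest mirror flow. \citet{jacobs2026parallel} obtain an $\ell_{3/2}$ bias for general data when the sign is smoothed by gradient noise, in a regime where the expected update is to leading order linear in the gradient. The work closest to ours is \citet{wang2024mirror}, from which we take the model, the KKT error, and the monotonicity and warm-up arguments on blocks. We keep their nonlinear update and relax their assumptions on the data.

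For models that are linear in the parameters, \citet{ghane2026dual} prove convergence of dual space preconditioned GD, including smoothed sign descent, with bounds that depend on the smoothness of the preconditioner. Their analysis uses convexity of the loss, which the quadratic parameterization destroys. \citet{gunturk2019unrestricted} show that arbitrary products of relaxed projections onto finitely many subspaces of a Euclidean space have uniformly bounded path length, provided that the relaxation parameters stay away from $0$ and $2$. Their theorem suggested our Lemma~\ref{lem:length}, a continuous-time counterpart that needs no lower bound on the speeds.

In separable classification, ADAM is associated with the $\ell_\infty$ margin when the stability constant is negligible \citep{zhang2024implicit}. The effect of a fixed or annealed constant is studied by \citet{fan2026two} and \citet{wang2026stability}. Those results concern the direction of diverging iterates, whereas our limit is finite and depends on the whole trajectory. In linear regression, \citet{wilson2017marginal} show that adaptive methods return a multiple of $\sgn(X^\top\bm y)$ if $X\sgn(X^\top\bm y)$ is exactly proportional to $\bm y$. Theorem~\ref{thm:dense} establishes a stable form of this phenomenon for the reparameterized model with $\eps>0$, which is what allows it to cover random data.

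\section{Convergent Solution of Smoothed Sign Descent}
\subsection{Background}
Let $X\in\R^{N\times D}$ be a data matrix with columns $X_1,\dots,X_D$, and let $\bm y\in\R^N$ be a non-zero label vector. Unlabeled norms are Euclidean. Under continuous-time MD with potential $\Phi$ and squared loss, the displacement $\nabla\Phi(\bm\beta(t))-\nabla\Phi(\bm\beta(0))$ stays in the row space of $X$. For other algorithms one measures the failure of this property.
\begin{definition}[KKT error]
Let $X\bm\beta=\bm y$. The KKT error of $\bm\beta$ for minimizing $F$ over interpolating solutions is $\min_{\bm\nu\in\R^N}\|\nabla F(\bm\beta)-X^\top\bm\nu\|$.
\end{definition}
For the model below, \citet{woodworth2020kernel} show that an interpolating limit of GD has zero KKT error for a potential $\Psi_\alpha$ with
\[
[\nabla\Psi_\alpha(\bm\beta)]_i=\tfrac14\operatorname{arcsinh}\bigl(\beta_i/(2\alpha^2)\bigr).
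\]

\subsection{Problem Setup}
Let $\bm\beta=\bm w^+\odot\bm w^+-\bm w^-\odot\bm w^-$ and $L(\bm w)=\frac14\|X\bm\beta-\bm y\|^2$. Write
\[
\bm r=\bm y-X\bm\beta,\qquad \bm g=X^\top\bm r,\qquad \varphi(z)=\frac{z}{|z|+\eps}.
\]
Smoothed sign descent is the flow $\bm w'=-\varphi(\nabla L(\bm w))$, with $\varphi$ applied to each coordinate:
\begin{equation}\label{eq:flow}
(w_i^+)'=\varphi(w_i^+g_i),\qquad (w_i^-)'=-\varphi(w_i^-g_i),\qquad w_i^\pm(0)=\alpha>0 .
\end{equation}
A superscript $\infty$ denotes a limit as $t\to\infty$. Let $\sigma_i$ be the sign of $\ip{X_i}{\bm y}$, with $\sigma_i=1$ if this number is zero. Put $(u_i,v_i)=(w_i^+,w_i^-)$ if $\sigma_i=1$, and $(u_i,v_i)=(w_i^-,w_i^+)$ otherwise. For $X\ne0$ we define
\begin{equation}\label{eq:scales}
a_i=\frac{|\ip{X_i}{\bm y}|}{\|\bm y\|},\qquad A=\max_{\|\bm\theta\|=1}\|X^\top\bm\theta\|_1,\qquad U=\sqrt{\|\bm y\|/A}.
\end{equation}
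When $N=1$, the $a_i$ are the absolute values of the features and $A=\sum_ia_i$.

Up to an additive constant, the Bregman divergence style function of \citet{wang2024mirror} is
\[
E(\bm\beta)=\frac23\sum_{i=1}^D\bigl(|\beta_i|+\min\{u_i^\infty,v_i^\infty\}^2\bigr)^{3/2}-\alpha\ip{\bm\sigma}{\bm\beta}.
\]
Their initial potential has a kink at $\bm 0$, and $\alpha\bm\sigma$ is the one-sided gradient used in their proof. The KKT error of $\bm\beta^\infty$ for $E$ is
\begin{equation}\label{eq:delta}
\delta(\eps)=\min_{\bm\nu}\bigl\|\sgn(\bm\beta^\infty)\odot\max\{\bm u^\infty,\bm v^\infty\}-\alpha\bm\sigma-X^\top\bm\nu\bigr\|.
\end{equation}
Their main result (Theorem 3.9 in the October 2024 version) concerns $N=1$ and $D=2$, and extends to direct sums of such blocks. Its hypotheses include $9\eps/(4|y|\min_ia_i)\le\alpha\le U/\sqrt{18}$. It states that $\delta(\eps)\le\max\{|M_+|,|M_-|\}$, where
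\begin{equation}\label{eq:Mplus}
M_+=\frac{|a_1-a_2|}{\|\bm a\|}\left(\sqrt{\frac{|y|}{\|\bm a\|}}-\frac{\sqrt2\,\eps}{4\|\bm a\||y|}\right)
\end{equation}
and $M_-$ is a second explicit quantity that we will not need. Three questions remain.
\begin{enumerate}
\item Does \eqref{eq:flow} converge to an interpolating solution for general data?
\item What is the actual value of $\delta(\eps)$, and does a positive $\eps$ reduce it?
\item Which solution is selected when the examples share features?
\end{enumerate}

\subsection{Main Results}
We take the questions in order. The first needs no assumptions.

\subsubsection{Convergence for Arbitrary Data}\label{sec:general}
\begin{theorem}\label{thm:general}
Let $X$, $\bm y$, $\eps>0$ and $\alpha>0$ be arbitrary.
\begin{enumerate}
\item[(i)] The weights converge and $\bm\beta^\infty$ minimizes $\|X\bm\beta-\bm y\|$. In particular, $\bm\beta^\infty$ interpolates whenever an interpolating solution exists. Moreover, for a constant $C_X$ depending only on $X$,
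\[
\int_0^\infty\|\bm\beta'(t)\|_1\,dt\le C_X\|\bm y\|.
\]
\item[(ii)] With $q=\|\bm y\|^2/(8\eps\alpha)$,
\[
\inf_{\bm\nu}\sum_{i=1}^D\Bigl(1-\exp\bigl(-\bigl|[\nabla\Psi_\alpha(\bm\beta^\infty)-X^\top\bm\nu]_i\bigr|\bigr)\Bigr)\le q .
\]
If $q<1$, then $\min_{\bm\nu}\|\nabla\Psi_\alpha(\bm\beta^\infty)-X^\top\bm\nu\|_1\le-\ln(1-q)$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:general}. The length bound uses only that $\beta_i'$ has the sign of $g_i$. Motion of a coordinate whose column is well correlated with $\bm r$ forces $\|\bm r\|$ to decrease. The other columns form a proper subfamily, and we control their motion by induction. Part (ii) is informative when $\eps$ is large, where it says that the GD characterization nearly holds. We now turn to small $\eps$.

\subsubsection{Characterization of the KKT Error on Blocks}\label{sec:block}
We state the results for one block of any size and pass to several blocks afterwards. The following range of $\eps$ and $\alpha$ contains that of \citet{wang2024mirror}.
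\begin{assumption}\label{ass:block}
We have $N=1$ and, after reordering, $a_1\ge\dots\ge a_D>0$. Moreover, $\alpha\le U/4$ and $0<\eps\le\alpha a_D|y|/2$.
\end{assumption}
Define
\[
h=\frac{\eps}{a_D|y|},\qquad S=\sqrt{D-A^2/\|\bm a\|^2},\qquad \delta_0=(U-\alpha)S .
\]
If all $a_i$ are equal, then $\delta(\eps)=0$ by symmetry. Otherwise $S>0$.

\begin{theorem}\label{thm:block}
Suppose that Assumption~\ref{ass:block} holds.
\begin{enumerate}
\item[(i)] For every $i$, we have $|u_i^\infty-U|\le7h\ln(DU/h)$ and $v_i^\infty\le3h$. Moreover,
\[
|\delta(\eps)-\delta_0|\le7\sqrt D\,h\ln(DU/h).
\]
\item[(ii)] As $\eps\to0$ with the data and $\alpha$ fixed,
\begin{equation}\label{eq:uexp}
u_i^\infty=U+\frac1{2|y|}\Bigl(\frac DA-\frac1{a_i}\Bigr)\eps\ln\frac1\eps+O(\eps).
\end{equation}
If the $a_i$ are not all equal, then
\begin{equation}\label{eq:dexp}
\delta(\eps)=\delta_0-\frac1{2|y|S}\Bigl(\sum_{i=1}^D\frac1{a_i}-\frac{D^2}A\Bigr)\eps\ln\frac1\eps+O(\eps),
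\end{equation}
and the expression in parentheses is strictly positive.
\end{enumerate}
\end{theorem}
The proof, given in Appendix~\ref{app:block}, uses the residual in place of time. While the residual decreases by $dr$, two dominating weights separate by an amount of order $\eps\,dr/(|r|+\eps)$. Integration produces the logarithm, and its coefficient is determined by the end of the trajectory.

By \eqref{eq:dexp}, every sufficiently small positive $\eps$ brings the error itself below $\delta_0$, and the reduction is superlinear in $\eps$. For $D=2$ we have $S=(a_1-a_2)/\|\bm a\|$, and we can compare with \eqref{eq:Mplus} without taking a limit.

\begin{corollary}\label{cor:two}
Let $N=1$, $D=2$, $a_1>a_2>0$ and $\alpha\le U/4$.
\begin{enumerate}
\item[(i)] For all $0<\eps\le\alpha a_2|y|/2$,
\[
\max\{\delta(\eps),\delta_0\}\le S\bigl(U-\tfrac78\alpha\bigr)\le M_+-\tfrac34\alpha S .
\]
\item[(ii)] There is $\eps^*\in(0,\infty)$ with $\delta(\eps^*)=0$, whereas $\delta(\eps)$ has positive limits as $\eps\to0$ and as $\eps\to\infty$.
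\end{enumerate}
\end{corollary}
Part (i) eliminates $M_-$ and lowers $M_+$ throughout the earlier range. Part (ii) shows that tuning $\eps$ can produce an exact minimizer of $E$. We do not claim that $\eps^*$ lies in the range of part (i).

\paragraph{Extension to Several Blocks} If the rows of $X$ have disjoint supports, both \eqref{eq:flow} and the minimization in \eqref{eq:delta} separate over the rows. Hence $\delta^2=\sum_n\delta_n^2$, where $\delta_n$ is the error of the $n$th row. Theorem~\ref{thm:block} applies to each $\delta_n$, and Corollary~\ref{cor:two}(i) applies to each block of size two.

\subsubsection{Characterization of the Convergent Solution by the $\ell_\infty$ Norm}\label{sec:dense}
On a block, Theorem~\ref{thm:block} gives $\bm\beta^\infty\to U^2\bm\sigma$ as $\eps\to0$. This is the interpolating solution of minimum $\ell_\infty$ norm, which explains why the error for $E$ does not vanish. To extend this description to dense data, define
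\[
\eta=1-\frac1A\min_{\|\bm\theta\|=1}\|X^\top\bm\theta\|_1,\qquad
\kappa=\frac{D\eps}{\alpha A\|\bm y\|},\qquad
\omega=\eta\ln\frac U\alpha+\kappa\ln\Bigl(e+\frac D\kappa\Bigr).
\]
The distortion $\eta$ vanishes when $N=1$. When $\eta$ is small, $\kappa$ is approximately the ratio of $\eps$ to the average magnitude of an initial gradient entry.

\begin{theorem}\label{thm:dense}
There are absolute constants $C,\omega_0>0$ with the following property. If $\alpha\le U/4$ and $\omega\le\omega_0$, then $X\bm\beta^\infty=\bm y$ and
\[
\|\bm\beta^\infty\|_\infty\le\bigl(1+C\sqrt\omega\bigr)\min_{X\bm\beta=\bm y}\|\bm\beta\|_\infty .
\]
Moreover, every limiting weight is at most $(1+C\sqrt\omega)U$, and
\begin{equation}\label{eq:flat}
\frac1A\sum_{i=1}^Da_i\bigl(|u_i^\infty-U|+v_i^\infty\bigr)\le C\sqrt\omega\,U .
\end{equation}
\end{theorem}
The difficulty is that gradient entries can now change sign, and a weight that is pushed close to zero may be slow to recover. In Appendix~\ref{app:dense} we track two errors: the part of the residual orthogonal to $\bm y$, and the average lag of the weights behind motion at unit speed. Each error drives the other, with a coefficient that blows up as the residual shrinks. Monotonicity of $\varphi$ removes the worst term and leaves an integrable singularity, so Gr\"onwall's inequality controls the whole sign descent stage. A separate estimate bounds the motion in the convergence stage.

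\begin{corollary}\label{cor:gauss}
Let $X$ have independent standard Gaussian entries, with $D\to\infty$ and $N/D\to0$. Let $\bm y\neq\bm 0$ be arbitrary, possibly depending on $X$. Choose $\alpha$ so that $\alpha/U$ is a fixed number in $(0,1/4]$, and choose $\eps$ so that $\kappa\ln D\to0$. Then, in probability,
\[
\frac{\|\bm\beta^\infty\|_\infty}{\min_{X\bm\beta=\bm y}\|\bm\beta\|_\infty}\to1,
\qquad
\frac{\delta(\eps)}{(U-\alpha)\sqrt D}\to\sqrt{1-\frac2\pi}.
\]
\end{corollary}
When $\|\bm y\|$ has order $\sqrt N$, the condition on $\eps$ reads $\eps=o\bigl(N^{3/4}/(\sqrt D\ln D)\bigr)$. The proof shows that $(U-\alpha)\sqrt D$ is asymptotic to the norm of the dual vector in \eqref{eq:delta}. Thus the KKT error for $E$ is about $60\%$ of that norm, while the $\ell_\infty$ characterization becomes exact.

Some restriction on the data is necessary for the $\ell_\infty$ characterization.
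\begin{proposition}\label{prop:example}
Let $X=\left(\begin{smallmatrix}4&4&0\\0&-1&1\end{smallmatrix}\right)$, $\bm y=(4,4)^\top$ and $\alpha=0.1$. Then $\alpha\le U/4$, but
\[
\liminf_{\eps\to0}\|\bm\beta^\infty\|_\infty\ge2.56>2.5\ge\min_{X\bm\beta=\bm y}\|\bm\beta\|_\infty .
\]
\end{proposition}

\section{Conclusion}
We have shown that smoothed sign descent on the quadratic parameterization converges for all data. On blocks of any size, we have replaced an upper bound on the KKT error by a sharp expansion, which confirms that a small positive stability constant reduces the error. On data of small distortion, the solution selected for small $\eps$ nearly minimizes the $\ell_\infty$ norm. All results concern continuous time. We do not characterize the selected solution for dense data at intermediate $\eps$, or for general data of large distortion at small $\eps$.

\begin{thebibliography}{99}
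\bibitem[Beck and Teboulle(2003)]{beck2003mirror} A.~Beck and M.~Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. \emph{Operations Research Letters}, 31(3):167--175, 2003.
\bibitem[Fan and Szepesv\'ari(2026)]{fan2026two} C.~Fan and C.~Szepesv\'ari. On the two faces of Adam in separable linear classification. arXiv:2609.33904, 2026.
\bibitem[Ghane et~al.(2026)]{ghane2026dual} R.~Ghane, D.~Akhtiamov, and B.~Hassibi. Dual space preconditioning for gradient descent in the overparameterized regime. arXiv:2603.10485, 2026.
\bibitem[Gunasekar et~al.(2018)]{gunasekar2018characterizing} S.~Gunasekar, J.~Lee, D.~Soudry, and N.~Srebro. Characterizing implicit bias in terms of optimization geometry. In \emph{ICML}, 2018.
\bibitem[G\"unt\"urk and Thao(2019)]{gunturk2019unrestricted} C.~S. G\"unt\"urk and N.~T. Thao. Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements. arXiv:1901.07516, 2019.
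\bibitem[Jacobs and Burkholz(2026)]{jacobs2026parallel} T.~Jacobs and R.~Burkholz. From parallel to sequential: Small-batch noise restores simplicity bias of Muon. arXiv:2610.16868, 2026.
\bibitem[Jacobs et~al.(2026)]{jacobs2026never} T.~Jacobs, C.~Zhou, and R.~Burkholz. Never saddle for reparameterized steepest descent as mirror flow. arXiv:2603.02064, 2026.
\bibitem[Pesme et~al.(2021)]{pesme2021implicit} S.~Pesme, L.~Pillaud-Vivien, and N.~Flammarion. Implicit bias of SGD for diagonal linear networks: A provable benefit of stochasticity. In \emph{NeurIPS}, 2021.
\bibitem[Plan and Vershynin(2014)]{plan2014dimension} Y.~Plan and R.~Vershynin. Dimension reduction by random hyperplane tessellations. \emph{Discrete \& Computational Geometry}, 51(2):438--461, 2014.
\bibitem[Vershynin(2018)]{vershynin2018high} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
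\bibitem[Wang and Klabjan(2024)]{wang2024mirror} S.~Wang and D.~Klabjan. A mirror descent perspective of smoothed sign descent. arXiv:2410.14158, 2024. Conference version in \emph{UAI}, PMLR 286:4515--4542, 2025.
\bibitem[Wang et~al.(2026)]{wang2026stability} X.~Wang, C.~Cao, Y.~Song, R.~Bi, and P.~Yu. Stability annealing selects the implicit bias of smoothed sign descent: A rate-indexed barrier path on separable data. arXiv:2607.06013, 2026.
\bibitem[Wilson et~al.(2017)]{wilson2017marginal} A.~C. Wilson, R.~Roelofs, M.~Stern, N.~Srebro, and B.~Recht. The marginal value of adaptive gradient methods in machine learning. In \emph{NeurIPS}, 2017.
\bibitem[Woodworth et~al.(2020)]{woodworth2020kernel} B.~Woodworth, S.~Gunasekar, J.~D. Lee, E.~Moroshko, P.~Savarese, I.~Golan, D.~Soudry, and N.~Srebro. Kernel and rich regimes in overparametrized models. In \emph{COLT}, 2020.
\bibitem[Zhang et~al.(2024)]{zhang2024implicit} C.~Zhang, D.~Zou, and Y.~Cao. The implicit bias of Adam on separable data. arXiv:2406.10650, 2024.
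\end{thebibliography}

\appendix
\section{Proof of Results in Section~\ref{sec:general}}\label{app:general}
\textbf{Preliminaries.} The vector field in \eqref{eq:flow} is bounded and locally Lipschitz, so there is a unique global solution. Every weight has speed less than one. It stays positive, because its derivative is the weight times a continuous function of time. Points with $\bm r=\bm 0$ are equilibria, so $\bm r(t)\ne\bm 0$ at finite times. We have
\begin{equation}\label{eq:betadot}
\beta_i'=d_ig_i,\qquad d_i=\frac{2(w_i^+)^2}{w_i^+|g_i|+\eps}+\frac{2(w_i^-)^2}{w_i^-|g_i|+\eps}>0 .
\end{equation}
Since $w_i^+$ and $w_i^-$ move in opposite directions,
\begin{equation}\label{eq:split}
|\beta_i'|=2w_i^+|(w_i^+)'|+2w_i^-|(w_i^-)'| .
\end{equation}

\begin{lemma}\label{lem:length}
For any unit vectors $\bm z_1,\dots,\bm z_k\in\R^N$ there is a constant $C$ with the following property. Suppose that $\bm r'=-\sum_ib_i\bm z_i+\bm f$ on $[t_0,t_1]$, where $b_i$ and $\bm f$ are continuous, and that $b_i\ip{\bm z_i}{\bm r}>0$ whenever $b_i\ne0$. Then
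\[
\int_{t_0}^{t_1}\sum_i|b_i|\,dt\le C\Bigl(\max_i|\ip{\bm z_i}{\bm r(t_0)}|+\int_{t_0}^{t_1}\|\bm f\|\,dt\Bigr).
\]
\end{lemma}
\begin{proof}
We use induction on $k$, the empty family being trivial. Let $C'\ge1$ be valid for all proper subfamilies. After projecting $\bm r$ and $\bm f$ onto the span of the $\bm z_i$, we may assume that these vectors span the space. Put
\[
\gamma_0=\min_{\|\bm\theta\|=1}\max_i|\ip{\bm z_i}{\bm\theta}|\in(0,1],\qquad\gamma_{l+1}=\gamma_l/(4C').
\]
Write $R=\|\bm r\|$. For an interval $I$, let $\Lambda(I)=\int_I\sum_i|b_i|$ and $F(I)=\int_I\|\bm f\|$.

\textbf{Step 1.} Suppose first that $R>0$ on $[t_0,t_1]$. Then
\begin{equation}\label{eq:Rdot}
R'\le-\sum_i|b_i|\,|\ip{\bm z_i}{\bm r}|/R+\|\bm f\|.
\end{equation}
Fix a time $s$. One of the $k+1$ intervals $[\gamma_{l+1},\gamma_l)$, $0\le l\le k$, contains none of the $k$ numbers $|\ip{\bm z_i}{\bm r(s)}|/R(s)$. Fix such an $l$. Call $i$ large if its number is at least $\gamma_l$, and small if it is below $\gamma_{l+1}$. At least one index is large. Split $\Lambda=\Lambda_{\rm large}+\Lambda_{\rm small}$ accordingly.

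Suppose that there is an interval $I=[s,s']\subseteq[t_0,t_1]$ with $\Lambda(I)+F(I)=\gamma_lR(s)/2$. We omit the argument $I$ in the next three displays. On $I$ we have $\|\bm r-\bm r(s)\|\le\gamma_lR(s)/2$. Hence $R\le3R(s)/2$, and each large index satisfies $|\ip{\bm z_i}{\bm r}|\ge\gamma_lR(s)/2\ge\gamma_kR/3$. By \eqref{eq:Rdot},
\[
\Lambda_{\rm large}\le(3/\gamma_k)\bigl(R(s)-R(s')+F\bigr).
\]
Apply the induction hypothesis to the small indices, treating the large terms as part of $\bm f$. This gives
\[
\Lambda_{\rm small}\le C'\bigl(\gamma_{l+1}R(s)+\Lambda_{\rm large}+F\bigr)=\tfrac12(\Lambda+F)+C'(\Lambda_{\rm large}+F).
\]
Adding $\Lambda_{\rm large}+F$ to both sides yields $\Lambda+F\le4C'(\Lambda_{\rm large}+F)$. With $C''=12C'/\gamma_k$, we conclude that
\begin{equation}\label{eq:epoch}
\Lambda\le C''\bigl(R(s)-R(s')+2F\bigr).
\end{equation}

Starting at $t_0$, form consecutive intervals of this kind for as long as possible. There are finitely many, since each uses at least $\gamma_k\min R/2$ of the finite total of $\Lambda+F$. The leftover interval $[s,t_1]$ has $\Lambda([s,t_1])\le R(s)\le R(t_0)+F([t_0,t_1])$. Summing \eqref{eq:epoch} gives
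\begin{equation}\label{eq:total}
\Lambda([t_0,t_1])\le(2C''+1)\bigl(R(t_0)+F([t_0,t_1])\bigr).
\end{equation}

\textbf{Step 2.} In general, all $b_i$ vanish where $R=0$. Exhaust each component of $\{R>0\}$ by compact intervals and apply Step 1. At the left endpoint of a component, $R$ vanishes unless that endpoint is $t_0$. Summing over the components proves \eqref{eq:total} again. Finally, $R(t_0)\le\max_i|\ip{\bm z_i}{\bm r(t_0)}|/\gamma_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
\begin{proof}
(i) Coordinates with $X_i=\bm 0$ do not move. For the others, take $\bm z_i=X_i/\|X_i\|$, $b_i=\|X_i\|\beta_i'$ and $\bm f=\bm 0$. By \eqref{eq:betadot}, Lemma~\ref{lem:length} applies on every interval $[0,t]$ and gives the length bound. By \eqref{eq:split}, each $(w_i^\pm)^2$ has finite total variation, so the weights converge.

Suppose that $g_i^\infty>0$. Then $g_i\ge g_i^\infty/2$ after some time $t_0$. From then on $w_i^+$ increases, with derivative at least $\varphi(w_i^+(t_0)g_i^\infty/2)>0$. This contradicts convergence. The case $g_i^\infty<0$ is the same with $w_i^-$. Thus $X^\top\bm r^\infty=\bm 0$, which is the optimality condition for least squares.

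(ii) Multiplying \eqref{eq:flow} by $(w_i^\pm|g_i|+\eps)/w_i^\pm$ gives $\eps(\ln w_i^\pm)'+|g_i|(w_i^\pm)'=\pm g_i$. Define
\[
G_i(t)=\frac1\eps\int_0^tg_i\,ds,\qquad K_i(t)=\frac1\eps\int_0^t|g_i|\bigl(|(w_i^+)'|+|(w_i^-)'|\bigr)\,ds .
\]
Then $\bm G(t)$ is in the row space of $X$, and $w_i^\pm=\alpha\exp(\pm G_i+e_i^\pm)$ with $|e_i^+|+|e_i^-|\le K_i$. It follows that $\beta_i$ lies between $2\alpha^2\sinh(2G_i-2K_i)$ and $2\alpha^2\sinh(2G_i+2K_i)$. Therefore
\begin{equation}\label{eq:K}
\bigl|[\nabla\Psi_\alpha(\bm\beta)]_i-G_i/2\bigr|\le K_i/2,\qquad w_i^++w_i^-\ge2\sqrt{w_i^+w_i^-}\ge2\alpha e^{-K_i/2}.
\end{equation}
The larger of $w_i^+$ and $w_i^-$ has the larger speed. Hence \eqref{eq:split} gives $|\beta_i'|\ge(w_i^++w_i^-)(|(w_i^+)'|+|(w_i^-)'|)$, and
\[
-\tfrac12(\|\bm r\|^2)'=\sum_i|g_i||\beta_i'|\ge2\eps\alpha\sum_ie^{-K_i/2}K_i'.
\]
Integration yields $\sum_i(1-e^{-K_i(t)/2})\le q$. Together with \eqref{eq:K}, this proves the first claim with $\bm\beta(t)$ in place of $\bm\beta^\infty$. The infimum is a $1$-Lipschitz function of $\nabla\Psi_\alpha(\bm\beta)$ in the $\ell_1$ norm, so we may let $t\to\infty$. The second claim follows from $1-e^{-\sum_ix_i}\le\sum_i(1-e^{-x_i})$ for $x_i\ge0$.
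\end{proof}

\section{Proof of Results in Section~\ref{sec:block}}\label{app:block}
\textbf{Notation.} Changing the sign of a column exchanges $w_i^+$ and $w_i^-$, and changing the signs of both $X$ and $y$ leaves the flow unchanged. We may therefore take $y>0$ and $X=\bm a^\top$. Then $y=AU^2$ and
\[
r=y-\sum_ia_i(u_i^2-v_i^2),\qquad u_i'=\varphi(a_iu_ir),\qquad v_i'=-\varphi(a_iv_ir).
\]
By Appendix~\ref{app:general}, $r$ is positive, $r'<0$ and $r\to0$. Thus $u_i$ increases and $v_i$ decreases. Regarding $r(t)$ as given, comparison of scalar equations yields
\[
u_1\ge\dots\ge u_D,\qquad u_1'\ge\dots\ge u_D',\qquad v_1\le\dots\le v_D .
\]
In particular,
\begin{equation}\label{eq:sandwich}
u_D^2-v_D^2\le(y-r)/A\le u_1^2 .
\end{equation}
Since $r(t)=\sum_ia_i(\beta_i^\infty-\beta_i(t))$, monotonicity also gives
\begin{equation}\label{eq:remaining}
a_i\bigl((u_i^\infty)^2-u_i(t)^2\bigr)\le r(t).
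\end{equation}
Let $\Pi$ be the orthogonal projection onto $\bm a^\perp$. Then $\delta=\|\Pi(\bm u^\infty-\alpha\bm 1)\|$ and $S=\|\Pi\bm 1\|$.

Let $T$ be the time at which $r=y/2$. Under Assumption~\ref{ass:block}, we have $h\le\alpha/2\le U/8$, and $a_Du_Dr\ge\eps$ on $[0,T]$. With \eqref{eq:sandwich}, this gives
\begin{equation}\label{eq:half}
u_D'\ge1/2\ \text{ on }[0,T],\qquad u_1(T)\ge U/\sqrt2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:block}}
\begin{proof}
\textbf{Step 1.} We bound $v_i$ by the warm-up argument of \citet{wang2024mirror}. On $[0,2\alpha]$ we have $u_i\le3\alpha$, so $r\ge y-9A\alpha^2\ge y/3$. If $v_i>3h$ throughout this interval, then $a_iv_ir>\eps$ and $v_i'<-1/2$ there. This would force $v_i(2\alpha)<0$. Therefore
\begin{equation}\label{eq:warm}
r\ge y/3\ \text{ for }t\le2\alpha,\qquad v_i\le3h\ \text{ for }t\ge2\alpha .
\end{equation}

\textbf{Step 2.} We bound the spread $z=u_1-u_D$. On $[0,T]$,
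\[
z'\le1-u_D'=\frac{\eps\,u_D'}{a_Du_Dr}\le2h\frac{u_D'}{u_D}.
\]
By \eqref{eq:sandwich}, $u_D(T)^2\le U^2/2+\alpha^2\le U^2$. Hence $z(T)\le2h\ln(U/\alpha)\le2h\ln(DU/h)$.

By \eqref{eq:half} and $u_1'\le1$, we have $u_D(T)\ge u_1(T)/2\ge u_*:=U/\sqrt8$. So for $t\ge T$,
\[
-r'\ge2u_*\sum_ia_iu_i'\ge2u_*A\max\{u_D',\,u_1'/D\}.
\]
Also $z'\le\min\{1-u_D',\,u_1'\}$. With $k=\eps/(a_Du_*)=hy/u_*\le y$, we obtain
\[
\frac{z'}{-r'}\le\frac1{2u_*A}\min\Bigl\{\frac kr,\,D\Bigr\}.
\]
Integrate over $r\in(0,y)$ and use $e<\sqrt8$:
\[
z^\infty-z(T)\le\frac k{2u_*A}\Bigl(1+\ln\frac{Dy}k\Bigr)=4h\ln\frac{eDu_*}h\le4h\ln\frac{DU}h .
\]
Thus $z^\infty\le6h\ln(DU/h)$. By \eqref{eq:sandwich} and \eqref{eq:warm}, $u_1^\infty\ge U$ and $u_D^\infty\le\sqrt{U^2+9h^2}\le U+h$. Hence $|u_i^\infty-U|\le z^\infty+h\le7h\ln(DU/h)$. Since $|\delta-\delta_0|\le\|\bm u^\infty-U\bm 1\|$, part (i) follows.

\textbf{Step 3.} We expand the differences $u_i^\infty-u_j^\infty$. Put $\bar\eps=\eps\ln(1/\eps)$. Implied constants may depend on the data and $\alpha$, but not on $t$ or on small $\eps$. All $u_i$ lie in a fixed compact subinterval of $(0,\infty)$. By part (i), \eqref{eq:remaining} and \eqref{eq:warm},
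\begin{equation}\label{eq:near}
|u_i-U|+v_i=O(r+\bar\eps)\quad\text{at all times}.
\end{equation}
Let $\xi=r/(r+\eps)$ and $m(x)=\xi x+1-\xi$. For $x>0$ we have $m(x)\ge\min\{x,1\}$ and $\varphi(xr)=\xi x/m(x)$. Substitution gives
\[
\frac{u_i'-u_j'}{-r'}=\frac{\eps}{r+\eps}H_{ij},\qquad
H_{ij}=\frac{a_iu_i-a_ju_j}{2m(a_iu_i)m(a_ju_j)}\left(\sum_{l=1}^D\Bigl[\frac{(a_lu_l)^2}{m(a_lu_l)}+\frac{(a_lv_l)^2}{m(a_lv_l)}\Bigr]\right)^{-1}.
\]
The term containing $v_l$ is non-negative and $O(v_l)$. Without these terms, $H_{ij}$ is a smooth function of $(\bm u,\xi)$ on a fixed compact set, with denominators bounded away from zero. Its value at $(U\bm 1,1)$ is
\[
\frac{(a_i-a_j)U}{2a_ia_jU^2\cdot AU}=\frac1{2y}\Bigl(\frac1{a_j}-\frac1{a_i}\Bigr).
\]
By \eqref{eq:near}, $H_{ij}$ differs from this value by $O(r+\bar\eps+\eps/(r+\eps))$. Integrated against $\eps\,dr/(r+\eps)$ over $(0,y)$, these three errors contribute $O(\eps)$, $O(\bar\eps^2)$ and $O(\eps)$. The measure has total mass $\eps\ln(1+y/\eps)=\bar\eps+O(\eps)$. Since $\bar\eps^2=O(\eps)$,
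\begin{equation}\label{eq:diff}
u_i^\infty-u_j^\infty=\frac{\bar\eps}{2y}\Bigl(\frac1{a_j}-\frac1{a_i}\Bigr)+O(\eps).
\end{equation}

\textbf{Step 4.} Interpolation gives $\sum_ja_j((u_j^\infty)^2-U^2)=\sum_ja_j(v_j^\infty)^2=O(\eps^2)$. Since $u_j^\infty-U=O(\bar\eps)$, it follows that $\sum_ja_j(u_j^\infty-U)=O(\bar\eps^2)$. Averaging \eqref{eq:diff} over $j$ with weights $a_j/A$ proves \eqref{eq:uexp}.

The vector $\bm b$ with entries $b_i=D/A-1/a_i$ is orthogonal to $\bm a$. Hence
\[
\delta^2=\Bigl\|(U-\alpha)\Pi\bm 1+\frac{\bar\eps}{2y}\bm b+O(\eps)\Bigr\|^2=\delta_0^2+\frac{(U-\alpha)\bar\eps}{y}\sum_ib_i+O(\eps).
\]
When $S>0$, taking square roots gives \eqref{eq:dexp}. By the Cauchy--Schwarz inequality, $A\sum_ia_i^{-1}>D^2$ unless all $a_i$ are equal.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:two}}
\begin{proof}
Let $\zeta=a_2(u_1-u_2)/(a_1-a_2)\ge0$. Then $\delta=|\Delta|$, where
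\begin{equation}\label{eq:Delta}
\Delta=\frac{a_1(u_2^\infty-\alpha)-a_2(u_1^\infty-\alpha)}{\|\bm a\|}=S\,(u_2^\infty-\alpha-\zeta^\infty).
\end{equation}

(i) Put $f_i=a_iu_ir$. Then $a_2(f_1-f_2)/(a_1-a_2)=f_2+f_1\zeta/u_1$, so
\begin{equation}\label{eq:zeta}
\zeta'=\frac{\eps(f_2+f_1\zeta/u_1)}{(f_1+\eps)(f_2+\eps)}=u_2'(1-u_1')+\frac{\zeta}{u_1}u_1'(1-u_2').
\end{equation}
On $[0,T]$, as long as $\zeta\le u_1$, \eqref{eq:half} gives $\zeta'\le u_2'+u_1'(1-2u_2')\le u_2'$. Hence $\zeta\le u_2-\alpha<u_1$, and by continuity this holds up to time $T$. After $T$, \eqref{eq:zeta} gives $(\zeta/u_1)'\le u_2'/u_1\le u_2'/u_1(T)$. Therefore
\[
\zeta^\infty\le\frac{u_1^\infty}{u_1(T)}(u_2^\infty-\alpha).
\]
By \eqref{eq:remaining} and \eqref{eq:half}, $(u_1^\infty/u_1(T))^2\le1+A/a_1\le3$. So $0\le\zeta^\infty\le2(u_2^\infty-\alpha)$, and \eqref{eq:Delta} yields $\delta\le S(u_2^\infty-\alpha)$. By \eqref{eq:sandwich}, $u_2^\infty\le\sqrt{U^2+\alpha^2}\le U+\alpha/8$. This proves the first inequality for $\delta$, and it is immediate for $\delta_0$.

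For the second inequality, note that $\sqrt{y/\|\bm a\|}\ge U$. Also $\sqrt2\eps/(4\|\bm a\|y)\le\sqrt2\alpha a_2/(8\|\bm a\|)\le\alpha/8$. Thus $M_+\ge S(U-\alpha/8)$.

(ii) Put $\mu=1/\eps$ and use $r$, decreasing from $y$ to $0$, as the independent variable:
\[
\frac{du_i}{dr}=-\frac{a_iu_i}{(1+\mu a_iu_ir)Q},\quad
\frac{dv_i}{dr}=\frac{a_iv_i}{(1+\mu a_iv_ir)Q},\quad
Q=2\sum_l\Bigl[\frac{(a_lu_l)^2}{1+\mu a_lu_lr}+\frac{(a_lv_l)^2}{1+\mu a_lv_lr}\Bigr].
\]
For every $\mu\ge0$, this system preserves the identity $r=y-\sum_ia_i(u_i^2-v_i^2)$. Its solution therefore stays in the compact set $\alpha\le u_i\le\sqrt{\alpha^2+y/a_i}$, $0\le v_i\le\alpha$, on which the right-hand sides are smooth in all variables. Hence $\Delta$ is continuous in $\mu\in[0,\infty)$.

At $\mu=0$, the terminal values are $u_i=\alpha e^{ca_i}$ with $c=\int_0^ydr/Q>0$. The function $(e^{ca}-1)/a$ is strictly increasing in $a>0$, so $\Delta<0$. As $\mu\to\infty$, Theorem~\ref{thm:block}(i) gives $\Delta\to\delta_0>0$. The intermediate value theorem provides $\eps^*$.
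\end{proof}

\section{Proof of Results in Section~\ref{sec:dense}}\label{app:dense}
\textbf{Notation.} Divide $X$ by $A$, $\bm y$ by $\|\bm y\|$, the weights and time by $U$, and $\eps$ by $UA\|\bm y\|$. This preserves \eqref{eq:flow}, $\eta$, $\kappa$ and $\omega$. After changing signs of columns, we may thus assume in Lemma~\ref{lem:geom} and in the proof of Theorem~\ref{thm:dense} that
\[
A=U=\|\bm y\|=1,\qquad\bm\sigma=\bm 1,\qquad\bm a=X^\top\bm y,\qquad1-\eta\le\sum_ia_i\le1,\qquad D\eps=\alpha\kappa .
\]
By duality, $\|X\bm z\|\le\|\bm z\|_\infty$ for all $\bm z$. In particular, every interpolating solution has $\|\bm\beta\|_\infty\ge1$. In this appendix $\Pi$ projects onto $\bm y^\perp$, and $C$ is an absolute constant that may change between occurrences.

\begin{lemma}\label{lem:geom}
Let $\bm p\in\R^N$ and $\bm z\in[-1,1]^D$, and let $\bm\theta$ be a unit vector. Then
\begin{enumerate}
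\item[(a)] $\sum_i(|\ip{X_i}{\bm p}|-a_i)_+\le\eta+\|\bm p\|^2/2$;
\item[(b)] both $\sum_i|z_i||\ip{X_i}{\bm\theta}|$ and $\|X\bm z\|$ are at most $\sqrt{2(\eta+\sum_ia_i|z_i|)}$;
\item[(c)] $\|\Pi X\bm 1\|\le\sqrt{2\eta}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have
\[
2\sum_i\max\{a_i,|\ip{X_i}{\bm p}|\}=\|X^\top(\bm y+\bm p)\|_1+\|X^\top(\bm y-\bm p)\|_1\le\|\bm y+\bm p\|+\|\bm y-\bm p\|\le2\sqrt{1+\|\bm p\|^2}.
\]
The last quantity is at most $2+\|\bm p\|^2$. Subtracting $2\sum_ia_i\ge2(1-\eta)$ gives (a). With $\bm p=s\bm\theta$, part (a) gives $s\sum_i|z_i||\ip{X_i}{\bm\theta}|\le\sum_ia_i|z_i|+\eta+s^2/2$. Dividing by $s$ and optimizing over $s>0$ proves the first bound in (b). The second follows by taking the supremum over $\bm\theta$. Finally, $\|X\bm 1\|\le1$ and $\ip{\bm y}{X\bm 1}\ge1-\eta$ imply (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dense}}
\begin{proof}
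Since $\alpha\le1/4$, we have $\eta+\kappa\le\omega$. Let $\tau=1-\alpha\in[3/4,1)$. On $[0,\tau]$ define the reference weights $\hat u=\alpha+t$ and $\hat v=(\alpha-t)_+$. All speeds are at most one, so $\hat v\le u_i,v_i\le\hat u\le1$. Write $\bm r=\rho\bm y+\bm p$ with $\bm p\perp\bm y$. Then $g_i=\rho a_i+\ip{X_i}{\bm p}$ and
\begin{equation}\label{eq:rho}
\rho=1-\sum_ia_i\beta_i\ge1-\hat u^2\ge\tau-t .
\end{equation}
Define the lag $W$ and two auxiliary functions by
\[
W=\sum_ia_i(\hat u-u_i+v_i-\hat v),\qquad Z(t)=\omega+(\tau-t)W(t),\qquad I(t)=\int_0^t\frac{Z(s)}{\sqrt{\tau-s}}\,ds .
\]
In Steps 1 and 2 we take $t<\tau$.

\textbf{Step 1.} We bound $\bm p$ in terms of the lag.

At a given time, $\beta_i'=F_i(g_i)$, where $F_i(x)=2u_i\varphi(u_ix)+2v_i\varphi(v_ix)$ is increasing in $x$. Put $c_i=F_i(\rho a_i)$. Monotonicity gives $\ip{X_i}{\bm p}(\beta_i'-c_i)\ge0$. Hence
\[
\tfrac12(\|\bm p\|^2)'=-\sum_i\ip{X_i}{\bm p}\beta_i'\le-\ip{\bm p}{X\bm c}\le\|\bm p\|\,\|\Pi X\bm c\|.
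\]
Since $\bm p(0)=\bm 0$, this implies $\|\bm p(t)\|\le\int_0^t\|\Pi X\bm c\|\,ds$.

Both $c_i$ and $\hat c=2(\hat u+\hat v)$ lie in $[0,4]$. For $w,x>0$ we have $w(1-\varphi(wx))\le\eps/x$, and so
\[
\sum_ia_i|c_i-\hat c|\le2W+4D\eps/\rho .
\]
Apply Lemma~\ref{lem:geom}(b) to $(\bm c-\hat c\bm 1)/4$, and use Lemma~\ref{lem:geom}(c) and \eqref{eq:rho}:
\[
\|\Pi X\bm c\|\le C\sqrt{\eta+W+\kappa/(\tau-t)}\le C\sqrt{Z/(\tau-t)} .
\]
By the Cauchy--Schwarz inequality and $\int_0^t(\tau-s)^{-1/2}ds\le2t/\sqrt\tau$,
\begin{equation}\label{eq:p}
\|\bm p(t)\|^2\le C\,t\,I(t)\le C\,\hat u(t)\,I(t).
\end{equation}

\textbf{Step 2.} We bound the lag in terms of $\bm p$.

Only indices with $a_i>0$ contribute to $W$. For these, let $\chi_i(t)$ be the indicator of $g_i(t)<\rho(t)a_i/2$, and put $B=\sum_ia_i\chi_i$. If $\chi_i=1$, then $|\ip{X_i}{4\bm p/\rho}|>2a_i$. Lemma~\ref{lem:geom}(a) therefore gives $B\le\eta+8\|\bm p\|^2/\rho^2$. Since $I$ is increasing, \eqref{eq:rho} and \eqref{eq:p} yield
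\begin{equation}\label{eq:bad}
\int_0^t\frac B{\hat u}\,ds\le\eta\ln\frac1\alpha+C\int_0^t\frac{I(s)}{(\tau-s)^2}\,ds\le\omega+\frac{CI(t)}{\tau-t}.
\end{equation}

Consider $u_i$ first. Whenever $u_i\ge\hat u/2$,
\[
(\hat u-u_i)'=1-\varphi(u_ig_i)\le k_i:=2\chi_i+\frac{4\eps}{\hat u\rho a_i}.
\]
We claim that at all times
\begin{equation}\label{eq:ulag}
\hat u(t)-u_i(t)\le2\int_0^t\frac{k_i}{\hat u}\,ds .
\end{equation}
If $u_i>\hat u/2$ on $[0,t]$, this follows by integration, because $\hat u\le1$. Otherwise, let $t'\le t$ be the first time with $u_i=\hat u/2$. Then $\hat u(t')/2\le\int_0^{t'}k_i\le\hat u(t')\int_0^{t'}k_i/\hat u$. So the right side of \eqref{eq:ulag} is at least one, while the left side is at most one. This proves the claim. Summing \eqref{eq:ulag} and using $\int_0^t\hat u^{-2}\le1/\alpha$, we get
\begin{equation}\label{eq:usum}
\sum_ia_i(\hat u-u_i)\le4\int_0^t\frac B{\hat u}\,ds+8D\eps\int_0^t\frac{ds}{\hat u^2\rho}\le4\int_0^t\frac B{\hat u}\,ds+\frac{8\kappa}{\tau-t}.
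\end{equation}

Now consider $v_i$. For $t<\alpha$ we have $v_i\ge\alpha-t$ and, by \eqref{eq:rho}, $\rho\ge3/4$. Thus
\[
(v_i-\hat v)'=1-\varphi(v_ig_i)\le2\chi_i+\frac{\eps}{(\alpha-t)a_i/4+\eps}.
\]
For $t>\alpha$ we have $(v_i-\hat v)'=-\varphi(v_ig_i)\le\chi_i$. Integrating and summing gives
\begin{equation}\label{eq:vsum}
\sum_ia_i(v_i-\hat v)\le2\int_0^tB\,ds+4\eps\sum_i\ln\Bigl(1+\frac{\alpha a_i}{4\eps}\Bigr)\le2\int_0^t\frac B{\hat u}\,ds+\omega .
\end{equation}
In the last step, concavity bounds the logarithmic term by $4\alpha\kappa\ln(1+1/(4\kappa))\le\omega$.

\textbf{Step 3.} We combine the two bounds.

Equations \eqref{eq:bad}, \eqref{eq:usum} and \eqref{eq:vsum} give $Z\le C(\omega+I)$. Hence $I'\le C(\omega+I)/\sqrt{\tau-t}$. The function $(\tau-t)^{-1/2}$ has integral at most $2$ on $[0,\tau]$, so Gr\"onwall's inequality gives $I\le C\omega$ and $Z\le C\omega$. By \eqref{eq:p} and continuity, $\|\bm p(\tau)\|\le C\sqrt\omega$.

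For small $\omega_0$ we have $\sqrt\omega<\tau$, and the bound on $Z$ gives $W(\tau-\sqrt\omega)\le C\sqrt\omega$. The function $W$ is $4$-Lipschitz, so $W(\tau)\le C\sqrt\omega$. At time $\tau$ we have $\hat u=1$ and $\hat v=0$, and therefore
\[
0\le\rho(\tau)=1-\sum_ia_i+\sum_ia_i(1-u_i^2+v_i^2)\le\eta+2W(\tau).
\]
Writing $R=\|\bm r\|$, we have proved
\begin{equation}\label{eq:attau}
W(\tau)+R(\tau)\le C\sqrt\omega .
\end{equation}

\textbf{Step 4.} We bound the motion after time $\tau$.

Let $J=\{i:u_i(\tau)\ge1/2\}$, so that $\sum_{i\notin J}a_i\le2W(\tau)$. Apply Lemma~\ref{lem:geom}(b) to the indicator vector of the complement of $J$. For small $\omega_0$ and every unit vector $\bm\theta$,
\begin{equation}\label{eq:J}
\sum_{i\in J}|\ip{X_i}{\bm\theta}|\ge1-\eta-\sqrt{2(\eta+2W(\tau))}\ge\tfrac12 .
\end{equation}
Let $t^*\in(\tau,\infty]$ be the first time after $\tau$ at which some weight is at distance $1/4$ from its value at $\tau$. On $[\tau,t^*)$, all weights are at most $2$, and $u_i\ge1/4$ for $i\in J$. The function $\psi(x)=x^2/(x+\eps)$ is increasing and convex on $[0,\infty)$, with $\psi(0)=0$. By Jensen's inequality over all $D$ indices and \eqref{eq:J},
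\[
-RR'=\sum_ig_i\beta_i'\ge2\sum_{i\in J}\psi\Bigl(\frac{|g_i|}4\Bigr)\ge2D\,\psi\Bigl(\frac R{8D}\Bigr)=\frac{R^2}{4(R+8D\eps)}.
\]
Also $|g_i|\le\|X^\top\bm r\|_1\le R$. The speed of each weight is therefore at most
\[
\frac{2R}{2R+\eps}\le-R'\cdot\frac{8(R+8D\eps)}{2R+\eps}.
\]
Since $R(\tau)\le1$, the distance that a weight travels during $[\tau,t^*)$ is at most
\[
4R(\tau)+32D\eps\ln(1+2/\eps).
\]
The function $x\ln(1+2D/x)$ is increasing and $D\eps\le\kappa$. Thus $D\eps\ln(1+2/\eps)\le\kappa\ln(1+2D/\kappa)\le2\omega$. By \eqref{eq:attau}, the distance is at most $C\sqrt\omega$. For small $\omega_0$ this is less than $1/4$, so $t^*=\infty$.

Every limiting weight is thus within $C\sqrt\omega$ of its value at $\tau$, which is at most one. This gives the bound on the weights and, with \eqref{eq:attau}, proves \eqref{eq:flat}. It also gives $\|\bm\beta^\infty\|_\infty\le1+C\sqrt\omega$, while every interpolating solution has $\ell_\infty$ norm at least one. Finally, $\eta<1$ implies that $X$ has full row rank, so $\bm\beta^\infty$ interpolates by Theorem~\ref{thm:general}.
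\end{proof}

\subsection{Proof of Corollary~\ref{cor:gauss}}
\begin{proof}
Here $X$ is the unscaled Gaussian matrix, and all limits are in probability. We use three standard facts. Suprema are over unit vectors $\bm\theta\in\R^N$.
\begin{enumerate}
\item[(F1)] $\mathbb E\sup_{\bm\theta}\bigl|D^{-1}\|X^\top\bm\theta\|_1-\sqrt{2/\pi}\bigr|\le4\sqrt{N/D}$ \citep[Lemma 2.1]{plan2014dimension}.
\item[(F2)] $D^{-1}XX^\top-I_N\to0$ in operator norm when $N/D\to0$ \citep[Theorem 4.6.1]{vershynin2018high}.
\item[(F3)] For fixed $\gamma>0$, $\sup_{\bm\theta}D^{-1}\#\{i:|\ip{X_i}{\bm\theta}|\le\gamma\}\le\gamma+o(1)$. Indeed, each of these slabs has Gaussian measure at most $\gamma$, and they form a class of VC dimension $O(N)$. The expected uniform deviation of the empirical measure over such a class is $O(\sqrt{N/D})$ \citep[Theorem 8.3.23]{vershynin2018high}.
\end{enumerate}
By (F1), $A/D\to\sqrt{2/\pi}$ and $\eta\to0$. The hypothesis on $\kappa$ then gives $\omega\to0$. The first limit follows from Theorem~\ref{thm:dense}.

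Put $b_i=(|u_i^\infty-U|+v_i^\infty)/U$. With probability tending to one, all limiting weights are at most $2U$, and so $b_i\le3$. Split the indices according to whether $a_i\le\gamma$. By \eqref{eq:flat} and (F3),
\[
\frac1D\sum_ib_i\le3\gamma+o(1)+\frac{CA\sqrt\omega}{\gamma D}.
\]
Since $\gamma$ is arbitrary, $\sum_ib_i^2\le3\sum_ib_i=o(D)$.

The number $\sgn(\beta_i^\infty)\max\{u_i^\infty,v_i^\infty\}$ differs from $U\sigma_i$ by at most $6Ub_i$. Indeed, if $b_i<1/2$, then $u_i^\infty>v_i^\infty$ and the difference is $|u_i^\infty-U|$. Otherwise the difference is at most $3U$. So the dual vector in \eqref{eq:delta} is within $o(U\sqrt D)$ of $(U-\alpha)\bm\sigma$.

It remains to compute the distance of $\bm\sigma$ from the row space. We have $(1-\eta)A\le\sum_ia_i\le\|X\bm\sigma\|\le A$, so $\|X\bm\sigma\|/D\to\sqrt{2/\pi}$. By (F2),
\[
\frac1D\min_{\bm\nu}\|\bm\sigma-X^\top\bm\nu\|^2=1-\frac1D(X\bm\sigma)^\top(XX^\top)^{-1}X\bm\sigma\to1-\frac2\pi .\qedhere
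\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:example}}
\begin{proof}
Here $\bm\sigma=\bm 1$, $A=\max_{\|\bm z\|_\infty\le1}\|X\bm z\|=\sqrt{68}$ and $\|\bm y\|=\sqrt{32}$. Thus $U>0.8>4\alpha$. The vector $(2.5,-1.5,2.5)$ interpolates.

By \eqref{eq:betadot}, $\bm r'=-X\operatorname{diag}(\bm d)X^\top\bm r$. The off-diagonal coefficients of this linear system equal $4d_2\ge0$, so it preserves the non-negative quadrant. Hence $g_3=r_2\ge0$, and $\beta_3$ never decreases.

Let $\hat u=\alpha+t$. While $\hat u\le1/2$, all $|\beta_i|\le1/4$, and so $g_2=4r_1-r_2\ge8-4.5>0$. Thus $v_2$ decreases during this period. Its speed is at most one afterwards, so $v_2\le\max\{0.1,\hat u-0.4\}$ at all times.

Fix $t_1$ with $1<\hat u(t_1)<1.6$. On $[0,t_1]$,
\[
r_2=4+\beta_2-\beta_3\ge c:=4-(\hat u(t_1)-0.4)^2-\hat u(t_1)^2>0,
\]
and $c$ does not depend on $\eps$. Hence $u_3'\ge\varphi(\alpha c)$ and $v_3'\le-\varphi(cv_3)$ on this interval. The first inequality gives $u_3(t_1)\to\hat u(t_1)$ as $\eps\to0$. The second gives $v_3'\le-1/2$ while $v_3\ge\eps/c$, so $v_3(t_1)\le\eps/c$ because $t_1>2\alpha$. Therefore $\liminf_{\eps\to0}\beta_3^\infty\ge\hat u(t_1)^2$. Letting $\hat u(t_1)$ increase to $1.6$ completes the proof.
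\end{proof}

\end{document}
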